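# EXACTLY OPTIMAL KRASNOSEL'SKIĬ–MANN ITERATIONS FOR WEIGHTED SUMS OF RESIDUALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which measure of performance the convex combination step of the accelerated Krasnosel'skiĭ–Mann iteration is optimal. To answer this, we compute, for arbitrary nonnegative weights $\omega_k$, the least constant $C$ such that some deterministic method guarantees $\sum_k\omega_k\|x^k-Tx^k\|^2\le C\operatorname{dist}(x^0,\mathrm{Fix}(T))^2$ for every nonexpansive mapping $T$ with a fixed point on an infinite-dimensional Hilbert space. The constant is determined by a scalar recursion and attained by a two-term iteration. For the sum over $k\ge K$ it equals $4/(2K+1)$, and it is attained by $K$ Halpern steps followed by a suitably initialized convex combination scheme with constant parameters. We also characterize the weights for which $C$ is finite, and show that the optimal cumulative residual over $N$ steps is asymptotic to $\sqrt{8\ln N}$ times the initial distance.

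**Keywords.** Krasnosel'skiĭ–Mann iteration, Halpern iteration, convex combination, exact complexity, Hardy inequality.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $T:\mathcal H\to\mathcal H$ is nonexpansive, that is, $1$-Lipschitz, with a nonempty set $\mathrm{Fix}(T)$ of fixed points. For a sequence $\{x^k\}$ of approximate fixed points we write

$$r_k:=\|x^k-Tx^k\|,\qquad D:=\operatorname{dist}(x^0,\mathrm{Fix}(T)).$$

The Krasnosel'skiĭ–Mann (KM) iteration $x^{k+1}=(1-\lambda)x^k+\lambda Tx^k$, with $0<\lambda<1$, satisfies the classical estimate [2]

$$\lambda(1-\lambda)\sum_{k\ge0}r_k^2\le D^2.\tag{1.1}$$

Building on Dong et al. [7], Lv and Mo [15] added a convex combination step and an inertial step,

$$\begin{cases}y^{k+1}=(1-\mu)x^k+\mu y^k,\\ z^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda)y^{k+1}+\lambda Tz^{k+1}.\end{cases}\tag{1.2}$$

They studied weak convergence and reported acceleration on matrix games. It is natural to ask what the convex combination step is optimal for.

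The step is not needed for the sum in (1.1). The choice $\lambda=1/2$ bounds that sum by $4D^2$, and for $T=-I$ the first term already has this value. Nor is it needed for a single residual. The Halpern iteration [10]

$$x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}Tx^k\tag{1.3}$$

satisfies $r_N\le2D/(N+1)$ by Lieder [14] and Kim [13], and Park and Ryu [18] proved that no deterministic method improves this bound in high dimension. The recent exact results [12, 21] also concern the residual at one index at a time.

Less is known between these two cases. The fast KM iteration of Boţ and Nguyen [4] satisfies $\sum_kk\,r_k^2<\infty$; see also [3, 20]. The Halpern iteration violates this for $T=-I$, although it is worst-case optimal at every index. Thus the optimal bound for a sum cannot be found by adding the optimal bounds for its terms. We know of no exact complexity result for general weighted sums.

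By a *method* we mean any deterministic rule which, for each $k\ge0$, uses $x^0$ and the values $Tz^1,\dots,Tz^k$ to choose the next evaluation point $z^{k+1}$ and, if $k\ge1$, the iterate $x^k$. The rule may be nonlinear and may use unlimited memory. Given weights $\omega_k\ge0$ and $0\le N\le\infty$, let $C_N(\omega)$ be the infimum of the constants $C\ge0$ for which some method guarantees

$$\sum_{k=0}^N\omega_kr_k^2\le CD^2\quad\text{for all }T\text{ and }x^0.\tag{1.4}$$

Our main result, Theorem 3.2, determines $C_N(\omega)$ for all weights when $N<\infty$ and $\dim\mathcal H\ge3N+2$, and gives a two-term iteration that attains it. The result of [18] for nonexpansive mappings is the case of one nonzero weight. In infinite dimension we obtain the following consequences.

- The best constant for $\sum_{k\ge K}r_k^2$ is $4/(2K+1)$. It is attained by $K$ steps of (1.3) followed by (1.2), suitably initialized, with $\beta_k=0$, $\mu=2K/(2K+1)$ and $\lambda=1/(2-\mu)$. This answers the question above.
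- The fast KM iteration with parameter $3$ satisfies $\sum_k(2k+3)r_k^2\le16D^2$, and no method has a smaller constant.
- The optimal worst-case value of $\sum_{k\le N}r_k$ is asymptotic to $\sqrt{8\ln N}\,D$.
- Some method makes $\sum_k\omega_kr_k^2$ finite for every $T$ and $x^0$ if and only if $\sum_{k\le N}\omega_k=O(N^2)$.

Several ingredients come from earlier work. The upper bound extends the usual potential for (1.3), as presented in [6], to a moving anchor. Anchors that move along the residual appear in [1, 22]. The lower bound uses the resisting oracle of Nemirovsky [17] and a weighted version of the signed cyclic shift of [18]. We write this mapping as a product of reflections, as is customary for unitary Hessenberg matrices [8]. It is known that unitary matrices realize prescribed GMRES residual curves [9]. Our contribution is to compute the initial distance that such a curve requires and to match it, for every choice of weights, by an iteration for nonlinear mappings.

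Section 2 collects the lemmas, including the construction of hard mappings. Section 3 presents the iteration and proves its optimality and, under a condition on the parameters, its weak convergence. Section 4 treats particular weights and matrix games.

## 2. Preliminaries

We use the following notation:

(1) $g(x):=\frac12(x-Tx)$ and $a(x):=\frac12(x+Tx)$.

(2) $M_k:=m_0+\dots+m_k$ whenever positive numbers $m_j$ are given.

Since $\|x-y\|^2-\|Tx-Ty\|^2=4\langle g(x)-g(y),a(x)-a(y)\rangle$, nonexpansiveness means that

$$\langle g(x)-g(y),a(x)-a(y)\rangle\ge0,\qquad x,y\in\mathcal H.\tag{2.1}$$

In particular, $\langle g(x),a(x)-p\rangle\ge0$ for $p\in\mathrm{Fix}(T)$.

All our lower bounds rest on the next two lemmas. The mapping in the first describes elastic collisions in a row of particles with masses $m_j$, and (2.3) is the balance of momentum.

**Lemma 2.1.** *Let $m_0,\dots,m_N>0$, let $f_0,\dots,f_N$ be orthonormal, and put $b_j:=f_j/\sqrt{m_j}$. Let $Q_j$ be the orthogonal reflection in the hyperplane $(b_j-b_{j+1})^\perp$ for $j<N$, and let $Q_N$ be the reflection in $b_N^\perp$. Then the affine isometry*

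$$Tx:=Q_0Q_1\cdots Q_Nx+2b_0$$

*fixes $p:=b_0+\dots+b_N$, and $\|p\|^2=\sum_j1/m_j$. If $0\le k\le N$ and $x\perp f_k,\dots,f_N$, then*

$$Tx=Q_0\cdots Q_{k-1}x+2b_0,\tag{2.2}$$

*and the vector $v_k:=\sum_{j\le k}m_jb_j$ satisfies*

$$\langle Tx-x,v_k\rangle=2,\qquad\|v_k\|^2=M_k.\tag{2.3}$$

*Consequently $\|x-Tx\|^2\ge4/M_k$ for such $x$.*

*Proof.* We have $Q_Np=p-2b_N$. For $j<N$, the component of $p-2b_{j+1}$ in $\operatorname{span}\{f_j,f_{j+1}\}$ is $b_j-b_{j+1}$, so $Q_j(p-2b_{j+1})=p-2b_j$. Hence $Tp=p$.

If $x\perp f_k,\dots,f_N$, then $Q_jx=x$ for $j\ge k$, which gives (2.2). Since $\langle v_k,b_j\rangle=1$ for $j\le k$, the reflections $Q_0,\dots,Q_{k-1}$ fix $v_k$. This gives (2.3), and the last assertion follows from the Cauchy–Schwarz inequality. □

**Lemma 2.2.** *Let $0\le N\le\infty$ and $\dim\mathcal H\ge3N+2$. Let $m_j>0$ satisfy $\sum_{j=0}^N1/m_j<\infty$. For every method started at $x^0=0$ there is an affine isometry $T$ with a fixed point such that*

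$$D^2\le\sum_{j=0}^N\frac1{m_j},\qquad r_k^2\ge\frac4{M_k}\quad\text{for all integers }0\le k\le N.$$

*Proof.* We choose the vectors $f_k$ while the method runs. After $k$ answers, the points $x^1,\dots,x^k$ and $z^1,\dots,z^{k+1}$ are determined. Choose a unit vector $f_k$ orthogonal to these points and to $f_0,\dots,f_{k-1}$. This imposes $3k+1$ linear conditions, so it is possible. Answer the next query with $Q_0\cdots Q_{k-1}z^{k+1}+2b_0$, which involves only $f_0,\dots,f_k$.

By construction, $x^k$ and $z^{k+1}$ are orthogonal to every $f_j$ with $j\ge k$. If $N<\infty$, then (2.2) shows that all answers agree with the mapping of Lemma 2.1, and that lemma gives both estimates.

Let $N=\infty$. The vectors orthogonal to all but finitely many $f_j$ form a dense subspace. On this subspace the right side of (2.2) is independent of $k$ for large $k$, and it defines an affine isometry. Let $T$ be its continuous extension to $\mathcal H$. Then $T$ agrees with all answers, and (2.3) gives the residual bounds.

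It remains to find a fixed point. Let $T_l$ and $p_l$ be the mapping and the fixed point of Lemma 2.1 for $m_0,\dots,m_l$ and $f_0,\dots,f_l$. Since $Tp_{l-1}=T_lp_{l-1}$,

$$\|Tp_{l-1}-p_l\|=\|T_lp_{l-1}-T_lp_l\|=\|b_l\|\to0.$$

Thus $T$ fixes $p=\lim_lp_l$, and $\|p\|^2=\sum_j1/m_j$. □

**Lemma 2.3** ([2, Theorem 4.27])**.** *If $x^k-Tx^k\to0$, then every weak sequential cluster point of $\{x^k\}$ lies in $\mathrm{Fix}(T)$.*

**Lemma 2.4** ([2, Lemma 2.47])**.** *Suppose that a nonempty set $F\subseteq\mathcal H$ contains all weak sequential cluster points of $\{w^k\}$, and that $\{\|w^k-p\|\}$ converges for each $p\in F$. Then $\{w^k\}$ has a weak limit in $F$.*

## 3. The Optimal Krasnosel'skiĭ–Mann Iteration

The iteration depends on a sequence $\{n_k\}$ of real numbers, called its *schedule*, which satisfies

**(S)** $n_0=1$ and $1\le n_{k+1}\le n_k+1$ for all $k\ge0$.

We put

$$\theta_k:=n_k+1-n_{k+1}\in[0,n_k],\qquad\sigma_k:=n_k^2-(n_{k+1}-1)^2=\theta_k(2n_k-\theta_k).$$

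---

**Algorithm** Weighted Krasnosel'skiĭ–Mann Iteration (wKM)

Given $x^0\in\mathcal H$, set $w^0=x^0$ and compute, for $k\ge0$,

$$\begin{cases}w^{k+1}=w^k-\dfrac{\theta_k}2(x^k-Tx^k),\\[2mm] x^{k+1}=\dfrac1{n_{k+1}}w^{k+1}+\Big(1-\dfrac1{n_{k+1}}\Big)Tx^k.\end{cases}\tag{3.1}$$

---

The schedule $n_k=1$ gives the KM iteration with $\lambda=1/2$, and $n_k=k+1$ gives (1.3).

To relate (3.1) to (1.2), suppose that $e_k:=1-\theta_k/2>0$ for all $k$, and set $y^{k+1}:=x^k+(w^k-x^k)/e_k$. Then $n_{k+1}x^{k+1}=e_ky^{k+1}+(n_{k+1}-e_k)Tx^k$. Together with $w^k-x^k=(n_k-1)(x^k-Tx^{k-1})$ for $k\ge1$, this gives $y^1=x^0$ and

$$\begin{aligned}y^{k+1}&=(1-\mu_k)x^k+\mu_ky^k,&\mu_k&=\frac{(n_k-1)e_{k-1}}{(n_k-e_{k-1})e_k}&&(k\ge1),\\ x^{k+1}&=(1-\lambda_k)y^{k+1}+\lambda_kTx^k,&\lambda_k&=1-\frac{e_k}{n_{k+1}}&&(k\ge0).\end{aligned}\tag{3.2}$$

This is (1.2) with variable parameters and no inertia. We have $\mu_k\in[0,1]$ whenever $\theta_k\le\theta_{k-1}$. At other indices $\mu_k$ may exceed $1$.

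**Theorem 3.1.** *Under* (S), *the iteration* (3.1) *satisfies, for every $N\ge0$,*

$$\sum_{k=0}^{N-1}\sigma_kr_k^2+n_N^2r_N^2\le4D^2.\tag{3.3}$$

*In particular, $\sum_{k\ge0}\sigma_kr_k^2\le4D^2$.*

*Proof.* Write $g^k=g(x^k)$ and $a^k=a(x^k)$. We show by induction that

$$\langle g^k,\,w^k-a^k-n_kg^k\rangle\ge0.\tag{3.4}$$

For $k=0$ the second vector vanishes. Assume (3.4) at $k$, and let $n=n_{k+1}$. The second line of (3.1) reads

$$w^{k+1}=n(a^{k+1}+g^{k+1})-(n-1)(a^k-g^k).$$

Using also $w^{k+1}=w^k-\theta_kg^k$ and $n_k-\theta_k=n-1$, we obtain

$$\begin{aligned}w^k-a^k-n_kg^k&=n(a^{k+1}-a^k+g^{k+1}),\\ w^{k+1}-a^{k+1}-ng^{k+1}&=(n-1)(a^{k+1}-a^k+g^k).\end{aligned}$$

By the first identity, (3.4) says that $\langle g^k,a^{k+1}-a^k+g^{k+1}\rangle\ge0$. Adding the inequality $\langle g^{k+1}-g^k,a^{k+1}-a^k\rangle\ge0$ from (2.1) gives

$$\langle g^{k+1},a^{k+1}-a^k+g^k\rangle\ge0.$$

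The second identity now yields (3.4) at $k+1$.

Let $p\in\mathrm{Fix}(T)$. From (3.4) and (2.1) we get $\langle g^k,w^k-p\rangle\ge n_k\|g^k\|^2$. Hence, for every $t\ge0$,

$$\|w^k-tg^k-p\|^2\le\|w^k-p\|^2-t(2n_k-t)\|g^k\|^2.\tag{3.5}$$

Add these inequalities with $t=\theta_k$ for $k<N$ and $t=n_N$ for $k=N$. Since $r_k=2\|g^k\|$, taking the infimum over $p$ gives (3.3). □

We now fit the schedule to given weights $\omega_0,\dots,\omega_N\ge0$, not all zero. For $c>0$ define, backwards in $k$,

$$n_{N+1}(c):=1,\qquad n_k(c):=\max\Bigg\{1,\ \sqrt{\frac{4\omega_k}c+\big(n_{k+1}(c)-1\big)^2}\Bigg\},\tag{3.6}$$

and put $n_k(c):=1$ for $k>N+1$. Let

$$\mathcal M_N:=\Big\{m\in(0,\infty)^{N+1}:\sum_{j=0}^N\frac1{m_j}\le1\Big\},\qquad h(m):=\Big(\frac4{M_0},\dots,\frac4{M_N}\Big).$$

**Theorem 3.2.** *Let $N<\infty$ and $\dim\mathcal H\ge3N+2$. There is a least $c^*>0$ with $n_0(c^*)=1$, and*

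$$C_N(\omega)=c^*=\sup_{m\in\mathcal M_N}\langle\omega,h(m)\rangle.\tag{3.7}$$

*The iteration* (3.1) *with $n_k=n_k(c^*)$ satisfies* (1.4) *with $C=c^*$ in every dimension.*

*Proof.* Each $n_k(c)$ is continuous and nonincreasing in $c$, and $n_k(c)\ge n_{k+1}(c)-1$. All of them equal $1$ when $c\ge4\max_k\omega_k$. If $\omega_j>0$, then $n_0(c)\ge n_j(c)-j\to\infty$ as $c\downarrow0$. Thus $c^*$ exists.

Write $n_k=n_k(c^*)$. This schedule satisfies (S), and $\sigma_k\ge4\omega_k/c^*$ for $k\le N$. Theorem 3.1 therefore gives (1.4) with $C=c^*$. If $s$ denotes the supremum in (3.7), Lemma 2.2 shows that

$$s\le C_N(\omega)\le c^*.$$

It remains to prove $s\ge c^*$. The radicand in (3.6) for $k=0$ is continuous in $c$, exceeds $1$ for $c<c^*$, and is at most $1$ at $c^*$. So it equals $1$ at $c^*$. Let $K\le N$ be the least nonnegative integer with $n_{K+1}=1$. Then $n_1,\dots,n_K>1$, and

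$$\sigma_k=4\omega_k/c^*\quad(0\le k\le K),\qquad\sigma_K=n_K^2.\tag{3.8}$$

For $0\le k\le K$ set

$$M_k:=\prod_{j=1}^k\frac{n_j}{n_j-1},\qquad m_k:=\frac{M_k}{n_k}.\tag{3.9}$$

Then $m_0=M_0=1$ and $m_k=M_k-M_{k-1}$ for $k\ge1$, in agreement with our notation. Since $(n_k-1)/M_{k-1}=n_k/M_k$,

$$\frac1{m_k}=\frac{n_k^2}{M_k}-\frac{(n_k-1)^2}{M_{k-1}}\qquad(1\le k\le K).$$

Summation gives

$$\sum_{k=0}^K\frac1{m_k}=\sum_{k=0}^{K-1}\frac{\sigma_k}{M_k}+\frac{n_K^2}{M_K}.\tag{3.10}$$

By (3.8), this means that

$$\sum_{k=0}^K\frac{4\omega_k}{M_k}=c^*\sum_{k=0}^K\frac1{m_k}.\tag{3.11}$$

The quotient $\langle\omega,h(m)\rangle/\sum_{j\le N}m_j^{-1}$ is invariant under scaling of $m$, so it is at most $s$ for every positive vector $m$. Using the masses (3.9), and letting $m_{K+1},\dots,m_N\to\infty$ if $K<N$, we obtain $c^*\le s$. □

**Proposition 3.3.** *In Theorem 3.2, suppose that $\omega_0<\omega_1<\dots<\omega_N$. Among the methods*

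$$x^k=x^0-\sum_{j<k}\gamma_{kj}(x^j-Tx^j),\qquad1\le k\le N,$$

*with prescribed real coefficients $\gamma_{kj}$, exactly one attains $c^*$, namely* (3.1) *with $n_k=n_k(c^*)$.*

*Proof.* We first show that $K=N$ in the preceding proof. Otherwise $n_{K+1}=1$ gives $4\omega_{K+1}/c^*\le1\le n_K^2=4\omega_K/c^*$, a contradiction.

Run an optimal method of the stated form from $x^0=0$ on the mapping of Lemma 2.1 with the masses (3.9). By (2.2) and induction, $x^k\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$, so $r_k^2\ge4/M_k$. Equality holds for $k=0$. For $k\ge1$ it is forced by optimality and (3.11), because $\omega_k>0$. Hence (2.3) gives $Tx^k-x^k=2v_k/M_k$.

These vectors form a basis of $V=\operatorname{span}\{f_0,\dots,f_N\}$. With $U=Q_0\cdots Q_N$ we have $Tx-x=(U-I)(x-p)$. Thus $U-I$ maps $V$ onto $V$ and is injective on $V$. This determines every $x^k$, and the linear independence of the residuals determines every $\gamma_{kj}$. □

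The same family of iterations is optimal for nonlinear criteria as well.

**Theorem 3.4.** *Let $N<\infty$ and $\dim\mathcal H\ge3N+2$. Let $\Phi:[0,\infty)^{N+1}\to\mathbb R$ be continuous, quasiconcave and nondecreasing in each variable. Then*

$$\min_{\text{methods}}\ \sup_{T,\,x^0:\ D\le1}\Phi(r_0^2,\dots,r_N^2)=\sup_{m\in\mathcal M_N}\Phi(h(m)),$$

*and the minimum is attained by* (3.1) *for some schedule satisfying* (S).

*Proof.* Denote the right side by $\Phi^*$. By Lemma 2.2, no method guarantees less. For positive $\ell_j$ we have

$$\Big(\sum_{j\le k}\ell_j^{-1}\Big)^{-1}=\min\Big\{\sum_{j\le k}\pi_j^2\ell_j:\ \sum_{j\le k}\pi_j=1\Big\}.$$

So each coordinate of $h(m)$ is concave in the variables $\ell_j=1/m_j$, and the set

$$\mathcal K:=\{R\in\mathbb R^{N+1}:0\le R\le h(m)\text{ for some }m\in\mathcal M_N\}$$

is convex. It is disjoint from the convex set $\mathcal U:=\{R\ge0:\Phi(R)>\Phi^*\}$.

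If $\mathcal U$ is empty, every schedule is optimal. Otherwise there is $\omega\ne0$ with $\sup_{\mathcal K}\langle\omega,\cdot\rangle\le\inf_{\mathcal U}\langle\omega,\cdot\rangle$. Since $\mathcal U$ is stable under increasing any coordinate, $\omega\ge0$. By (3.7), the supremum equals $C_N(\omega)>0$.

If $R\in\mathcal U$, continuity gives $tR\in\mathcal U$ for some $t\in(0,1)$, so $\langle\omega,R\rangle>C_N(\omega)$. Therefore the iteration of Theorem 3.2 for these weights never has $(r_0^2,\dots,r_N^2)\in\mathcal U$ when $D\le1$. □

**Corollary 3.5.** *Let $\mathcal H$ be infinite-dimensional.*

(i) *For every nonzero sequence $\omega\ge0$ we have $C_\infty(\omega)=\sup_{N<\infty}C_N(\omega)$. If this number is finite, it is attained by* (3.1) *for some schedule.*

(ii) *Let a schedule satisfy* (S) *and $n_k>1$ for $k\ge1$. Define $M_k$ by* (3.9) *and put $S_N:=\sum_{k<N}\sigma_k/M_k$. If $n_N^2/M_N=o(S_N)$, then $C_\infty(\sigma)=4$, and this schedule attains it.*

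*Proof.* (i) Clearly $C_\infty(\omega)\ge c:=\sup_NC_N(\omega)$. Suppose that $c<\infty$. For each large $N$, the recursion (3.6) with this $c$ gives a schedule satisfying (S) and $\sigma_k\ge4\omega_k/c$ for $k\le N$. Since $1\le n_k\le k+1$, a subsequence of these schedules converges pointwise. The limit satisfies (S) and $\sigma_k\ge4\omega_k/c$ for all $k$. Now apply Theorem 3.1.

(ii) Theorem 3.1 gives the upper bound. The identity (3.10) uses only $n_0=1$ and (3.9), so it holds with $K=N$ for every $N$. Lemma 2.2 then gives $C_\infty(\sigma)\ge4S_N/(S_N+n_N^2/M_N)$, which tends to $4$. □

**Theorem 3.6.** *Assume* (S) *and $0<\liminf_k\theta_k\le\limsup_k\theta_k<\infty$. Then the sequence $\{x^k\}$ in* (3.1) *converges weakly to a fixed point of $T$, and $n_kr_k\to0$.*

*Proof.* Since $\sigma_k\ge\theta_kn_k$, Theorem 3.1 gives $\sum_kn_k\|g^k\|^2<\infty$. In particular $g^k\to0$. The vectors $u^k:=x^k-w^k$ satisfy

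$$u^{k+1}=\Big(1-\frac1{n_{k+1}}\Big)u^k+\frac1{n_{k+1}}(n_{k+1}-1)(\theta_k-2)g^k.$$

By convexity of $\|\cdot\|^2$ and $n_{k+1}-1\le n_k$,

$$\|u^{k+1}\|^2\le\Big(1-\frac1{n_{k+1}}\Big)\|u^k\|^2+\varepsilon_k,\qquad\varepsilon_k:=(\theta_k-2)^2n_k\|g^k\|^2.$$

Here $\sum_k\varepsilon_k<\infty$, and $\sum_k1/n_k=\infty$ because $n_k\le k+1$. Iterating from any index $l$ gives $\limsup_k\|u^k\|^2\le\sum_{j\ge l}\varepsilon_j$. Thus $u^k\to0$.

By Lemma 2.3, all weak sequential cluster points of $\{w^k\}$ are fixed points. By (3.5), $\|w^k-p\|$ is nonincreasing for each $p\in\mathrm{Fix}(T)$. Lemma 2.4 shows that $\{w^k\}$, and hence $\{x^k\}$, converges weakly to a fixed point. Finally, (3.4) gives $n_k\|g^k\|\le\|w^k-a^k\|\le\|u^k\|+\|g^k\|\to0$. □

## 4. Applications

In Sections 4.1–4.3, $\mathcal H$ is infinite-dimensional. The upper bounds hold in every dimension.

### 4.1. The convex combination scheme with constant parameters

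**Corollary 4.1.** *Fix an integer $K\ge0$, and let*

$$\mu=\frac{2K}{2K+1},\qquad\lambda=\frac1{2-\mu}=\frac{2K+1}{2K+2}.$$

*Compute $x^1,\dots,x^K$ by* (1.3). *Put $y^{K+1}=2x^0-x^K$ and $x^{K+1}=(1-\lambda)y^{K+1}+\lambda Tx^K$, and use* (1.2) *with $\beta_k=0$ for $k\ge K+1$. Then $\{x^k\}$ converges weakly to a fixed point, and*

$$\sum_{k\ge K}r_k^2\le\frac4{2K+1}D^2.$$

*No method guarantees a smaller constant.*

*Proof.* Take $n_k=\min\{k,K\}+1$. Then $\theta_k=\sigma_k=0$ for $k<K$, while $\theta_k=1$ and $\sigma_k=2K+1$ for $k\ge K$. By (3.2), the iteration (3.1) is the stated scheme. Theorems 3.1 and 3.6 give the estimate and the convergence.

For $K\ge1$, the sequence $M_N$ grows geometrically and $n_N$ is bounded, so Corollary 3.5(ii) gives optimality. For $K=0$, take $T=-I$. □

For comparison, the KM iteration applied to a nontrivial rotation of the plane satisfies $\lambda(1-\lambda)\sum_{k\ge K}r_k^2=\|x^K\|^2$, and the right side tends to $D^2$ as the angle tends to zero. Its worst-case constant is therefore at least $4$ for every $K$ and every $\lambda\in(0,1)$. Corollary 4.1 gains the factor $2K+1=1/(1-\mu)$.

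### 4.2. A sharp Hardy-type inequality and the cumulative residual

For $\alpha>2$, the schedule $n_k=1+k/(\alpha-1)$ gives (3.2) with

$$\mu_k=\frac{2k}{2k+\alpha-2},\qquad\lambda_k=\frac{2k+\alpha}{2k+2\alpha}.$$

Eliminating $y^k$, we obtain $x^1=\frac12(x^0+Tx^0)$ and

$$(k+\alpha)x^{k+1}=\Big(k+\frac\alpha2\Big)(x^k+Tx^k)-k\,Tx^{k-1},\qquad k\ge1.\tag{4.1}$$

This is the fast KM iteration of [4] with unit step size.

**Corollary 4.2.** *For $\alpha\ge3$, the iteration* (4.1) *satisfies*

$$\sum_{k\ge0}(2k+\alpha)r_k^2\le\frac{4(\alpha-1)^2}{\alpha-2}D^2,$$

*and no method guarantees a smaller constant. For $\alpha=3$ the constant is $16$.*

*Proof.* Here $\sigma_k=(\alpha-2)(2k+\alpha)/(\alpha-1)^2$, and $M_N=\prod_{j=1}^N(1+(\alpha-1)/j)$ has exact order $N^{\alpha-1}$. If $\alpha>3$, then $n_N^2/M_N\to0$. If $\alpha=3$, then $n_N^2/M_N$ is bounded and $S_N\to\infty$. Corollary 3.5(ii) applies in both cases. □

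**Corollary 4.3.** *Let $V_N$ be the least worst-case value of $\sum_{k=0}^Nr_k$, over all methods, when $D\le1$. Then*

$$8\ln(N+2)-8\le V_N^2\le8\ln(N+2).$$

*The iteration* (4.1) *with $\alpha=3$ satisfies the upper bound for all $N$ simultaneously.*

*Proof.* Let $L=\ln(N+2)$. We use the elementary inequalities

$$\frac2{2k+3}\le\ln\frac{k+2}{k+1}\le\frac1{\sqrt{(k+1)(k+2)}}.$$

By Corollary 4.2 and the Cauchy–Schwarz inequality, $(\sum_{k\le N}r_k)^2\le16\sum_{k\le N}(2k+3)^{-1}\le8L$.

For the lower bound, let $H=\sum_{j\le N}(j+1)^{-1}\le1+L$, and apply Lemma 2.2 with $m_j=H(j+1)$. Then $D\le1$ and $r_k^2\ge8/(H(k+1)(k+2))$. Hence $V_N^2\ge8L^2/(1+L)\ge8(L-1)$. □

By contrast, (1.3) applied to $T=-I$ has $r_k=2D/(k+1)$ for even $k$ and $r_k=0$ for odd $k$. Its cumulative residual is asymptotic to $D\ln N$.

### 4.3. Attainable rates and weights

The next result determines which monotone lower bounds a single mapping can impose on an arbitrary method. A related integrability criterion for convex gradient flows is given in [19].

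**Theorem 4.4.** *Let $\{\rho_k\}$ be positive and nonincreasing.*

(i) *If $\sum_k(k+1)\rho_k^2<\infty$, then for every method started at $0$ there is an affine isometry with a fixed point for which $r_k\ge\rho_k$ for all $k$.*

(ii) *If the series diverges, then* (4.1) *with $\alpha=3$ satisfies $\liminf_kr_k/\rho_k=0$ for every $T$ and $x^0$.*

*Proof.* Part (ii) follows from Corollary 4.2. For (i), put $t_i=2^{i-1}\rho_{2^i-1}^2$ for $i\ge0$, and define

$$\frac1{m_j}:=\sum_{i:\ 2^{i+1}>j+1}t_i.$$

Then $\sum_j1/m_j\le\sum_i4^i\rho_{2^i-1}^2$. This is finite because, for $i\ge1$, the indices with $2^{i-1}<k+1\le2^i$ contribute at least $4^{i-1}\rho_{2^i-1}^2$ to $\sum_k(k+1)\rho_k^2$.

If $2^i\le k+1<2^{i+1}$, then $m_j\le1/t_i$ for all $j\le k$. Hence $M_k\le2^{i+1}/t_i\le4/\rho_k^2$, and Lemma 2.2 applies. □

The following criterion has the same form as the classical one for weighted Hardy inequalities [16].

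**Theorem 4.5.** *For a sequence $\omega\ge0$ let $B:=\sup_N(N+1)^{-2}\sum_{k\le N}\omega_k$. Then*

$$4B\le C_\infty(\omega)\le16B,$$

*and both constants are best possible. If $B=\infty$, then for every method started at $0$ there is a single $T$ with $\sum_k\omega_kr_k^2=\infty$.*

*Proof.* Lemma 2.2 with $m_0=\dots=m_N=N+1$ gives $D\le1$ and $r_k^2\ge4/(N+1)^2$ for $k\le N$. This proves the lower bound.

For the upper bound, let $B<\infty$. The partial sums of $\omega_k$ are at most those of $B(2k+3)$, and $4/M_k$ decreases in $k$. Summation by parts, (3.7) and Corollary 4.2 give, for $m\in\mathcal M_N$,

$$\sum_{k\le N}\omega_k\frac4{M_k}\le B\sum_{k\le N}(2k+3)\frac4{M_k}\le16B.$$

Now use (3.7) and Corollary 3.5(i).

If $\omega_N=1$ is the only nonzero weight, then (3.3) with $n_k=k+1$ gives $C_\infty(\omega)=4B$. If $\omega_k=2k+1$, then $B=1$, and the masses in the proof of Corollary 4.3 give

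$$C_N(\omega)\ge\frac8H\sum_{k\le N}\frac{2k+1}{(k+1)(k+2)}\longrightarrow16.$$

Finally, let $B=\infty$. Choose $N_1<N_2<\cdots$ with $\sum_{k\le N_i}\omega_k\ge2^i(N_i+1)^2$, and set

$$\rho_k^2:=\sum_{i:\ N_i\ge k}\frac{2^{-i}}{(N_i+1)^2}.$$

This sequence is positive and nonincreasing, $\sum_k(k+1)\rho_k^2\le1$, and $\sum_k\omega_k\rho_k^2=\infty$. Apply Theorem 4.4(i). □

### 4.4. Minimax matrix game

Consider the test problem of [15], namely $\min_\xi\max_\eta\langle A\xi,\eta\rangle$ over a product $Z=\Delta_1\times\Delta_2$ of unit simplices, with $A\ne0$. Its primal-dual gap is $G(\xi,\eta)=\max_i(A\xi)_i-\min_j(A^\top\eta)_j$. Let $\tau=1/\|A\|$, and let $J(\xi,\eta)=(\xi^+,\eta^+)$ be the primal-dual step [5]

$$\xi^+=P_{\Delta_1}(\xi-\tau A^\top\eta),\qquad\eta^+=P_{\Delta_2}\big(\eta+\tau A(2\xi^+-\xi)\big),$$

where $P$ denotes the projection. As in [11], the optimality conditions for these projections read

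$$\Gamma(x-Jx)\in N_Z(Jx)+(A^\top\eta^+,-A\xi^+),\qquad\Gamma:=\begin{pmatrix}I/\tau&-A^\top\\-A&I/\tau\end{pmatrix},\tag{4.2}$$

where $x=(\xi,\eta)$ and $N_Z$ is the normal cone. We have $0\preceq\Gamma\preceq2\|A\|I$, so the squared diameter of $Z$ in the $\Gamma$-seminorm is at most $8\|A\|$.

The right side of (4.2) is monotone in $Jx$. Hence $T=2J-I$ satisfies (2.1) for the form $\langle\Gamma\cdot,\cdot\rangle$, and it fixes every saddle point. The proof of Theorem 3.1 remains valid for this semidefinite form. Moreover, (4.2) gives

$$G(Jx)\le\max_{v\in Z}\langle\Gamma(x-Jx),Jx-v\rangle\le\sqrt{2\|A\|}\;\|x-Tx\|_\Gamma.$$

Thus (4.1) with $\alpha=3$ and $x^0\in Z$ satisfies

$$\sum_{k\ge0}(2k+3)G(Jx^k)^2\le256\|A\|^2,\qquad\sum_{k=0}^NG(Jx^k)\le8\|A\|\sqrt{2\ln(N+2)}.$$

These bounds involve no condition number of the game. We do not claim that they are optimal within the class of matrix games.

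## 5. Conclusion

For deterministic methods in Hilbert spaces of sufficiently large dimension, we have determined the optimal constant for every nonnegatively weighted sum of squared fixed point residuals. One family of two-term iterations attains all these constants. It contains the KM iteration with $\lambda=1/2$, the Halpern iteration and the fast KM iteration. After a Halpern start it also contains the convex combination scheme with $\lambda=1/(2-\mu)$, which is exactly optimal for the tail sum from index $K$ when $\mu=2K/(2K+1)$. The corresponding constants for randomized methods, for contractions and for general normed spaces are not determined here.
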